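# Trading Assignment Cost for Separation Cost: Tight Exponents for Uniform Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg and Tardos round a fractional solution of the uniform labeling problem so that, in expectation, its assignment cost is preserved and its separation cost is at most doubled. We ask how far the factor 2 can be lowered, with $k$ labels, if the assignment cost may grow by a factor $1+\varepsilon$.

For $\varepsilon=k^{-t}$, with $t>1$ fixed and $k\to\infty$, we show that the best separation factor is $2-k^{-\sigma(t)+o(1)}$. Here $\sigma$ is the piecewise linear function that takes the value $r$ at the $r$th triangular number. Our upper and lower bounds on the saving differ by less than a logarithmic factor. For $1<t\le3$ they agree up to constants, and the best factor is $2-\Theta(\sqrt{\varepsilon\log k/k})$.

The improvement is achieved by a randomized polynomial-time algorithm. The limit on it holds for every rounding method. Assuming the Unique Games Conjecture, it is also NP-hard to beat this limit when the comparison is with integral labelings.

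*Key words:* Approximation algorithms, correlated sampling, integrality gaps, metric labeling

## 1. Introduction

**1.1. Two Kinds of Cost.** A classification of related objects can be poor in two ways: it can contradict the data about single objects, or it can split objects that belong together. The *uniform labeling problem* charges for both. We have a set $P$ of objects, a set $L$ of $k\ge2$ labels, costs $c(p,a)\ge0$, and a graph on $P$ with edge weights $w_e\ge0$. A labeling $f:P\to L$ has *assignment cost* $c(f)=\sum_p c(p,f(p))$. Its *separation cost* $w(f)$ is the weight of the edges whose ends get different labels. The objective is $Q(f)=c(f)+w(f)$.

Let $\Delta$ be the simplex of probability vectors on $L$, and write $\|x-x'\|=\frac12\sum_a|x_a-x'_a|$. A *fractional labeling* places each object $p$ at a point $x_p\in\Delta$. Its two costs are

$$c_{LP}=\sum_{p,a}c(p,a)x_{pa},\qquad w_{LP}=\sum_{e=(p,p')}w_e\|x_p-x_{p'}\|.$$

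Kleinberg and Tardos [2002, Theorem 3.3] turn any fractional labeling into a labeling of expected cost at most $c_{LP}+2w_{LP}$. This says more than that the problem has a 2-approximation, because all of the loss falls on one term.

**1.2. The Trade-off Problem.** For $\varepsilon\ge0$, let $\eta(k,\varepsilon)$ be the largest $\eta$ such that, for every instance with $k$ labels and every fractional labeling, some labeling $f$ satisfies

$$Q(f)\le(1+\varepsilon)\,c_{LP}+(2-\eta)\,w_{LP}.$$

We call $\eta$ the *saving*. The rounding theorem gives $\eta(k,\varepsilon)\ge0$. The same article gives an example on a $k$-clique, in which object $i$ is forbidden label $i$, showing that $\eta(k,\varepsilon)\le2/k$. For large $k$ and small $\varepsilon$, we know of no better earlier bounds.

**1.3. Related Problems.** As $k$ grows, the leading terms of the ordinary approximation ratios are understood. For general metrics, the embeddings of Fakcharoenphol et al. [2004] improve the Kleinberg–Tardos ratio to $O(\log k)$, and Karloff et al. [2006] give a matching gap for the earthmover relaxation. Manokaran et al. [2008] convert such gaps into Unique Games hardness. For uniform labeling with three and four labels, Kleinberg and Tardos report ratios of $4/3$ and $11/6$ due to Chuzhoy.

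The case $\varepsilon=0$ is known as *correlated sampling*. Bavarian et al. [2016] and Angel and Spinka [2019] prove lower bounds for it when the number of labels is unrestricted. The closest result for a given $k$ is that of Li and Anantharam [2019, Theorem 3], who place the best factor between $2-2/k$ and $\min\{2,(k+1)/3\}$. These results do not measure what can be bought with a small bias in the marginals.

**1.4. The Present Work: Summary of Results.** For $t>1$, define the integer $r\ge1$ and the exponent $\sigma(t)$ by

$$\frac{r(r+1)}2<t\le\frac{(r+1)(r+2)}2,\qquad \sigma(t)=\frac t{r+1}+\frac r2. \tag{1}$$

Our main result (Theorem 4.7) is that, for fixed $t>1$ and $k\to\infty$,

$$\Omega\big((\log k)^{1/(r+1)}\big)\ \le\ k^{\sigma(t)}\,\eta(k,k^{-t})\ \le\ O\big((\log k)^{r/(r+1)}\big).$$

Thus, up to logarithmic factors, savings of $k^{-2},k^{-3},k^{-4},k^{-5}$ require biases of $k^{-3},k^{-6},k^{-10},k^{-15}$, and these biases suffice. For $1<t\le3$ the logarithmic factors match as well. For $t>3$ we leave the power of the logarithm open.

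If $t\to\infty$ with $t=k^{o(1)}$, we obtain (Corollary 4.8)

$$\eta(k,\varepsilon)=\exp\Big(-(1+o(1))\sqrt{2\ln k\,\ln(1/\varepsilon)}\Big).$$

Finally, under the Unique Games Conjecture and for fixed $k$ and $\varepsilon$, any fixed saving above $\eta(k,\varepsilon)$ is NP-hard to achieve against integral labelings (Theorem 5.1).

**1.5. The Present Work: Fallback Labels and Glued Cliques.** When a little mass moves from label $b$ to label $a$, threshold rounding pays once for leaving $b$ and once for entering $a$. Our algorithm sends objects that fail a threshold test to a random *fallback label*. If this label is $a$ or $b$, one payment disappears. A label can serve as a fallback only if it has enough mass, so we use the idea at $r$ scales. The ratio between successive scales grows by a factor of order $k$ at each step, which produces the triangular numbers.

The example shows that such a hierarchy cannot be avoided. We glue together many cliques, each containing a copy of the Kleinberg–Tardos example on a set of labels of very small mass. A saving on these copies forces the rounding to enter the small labels often, even along edges that move mass only between large labels. An inequality on the Boolean cube limits how often this can happen, and each additional scale costs the rounding a factor of order $k$.

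## 2. Connections to Other Models

**2.1. Markov Random Fields.** In the statistical reading of the problem, $c(f)$ is a negative log-likelihood and $w(f)$ comes from the prior. On a large image with few boundaries, the first term may be much larger than the second. A pair $(\varepsilon,\eta)$ improves on the bound $c_{LP}+2w_{LP}$ exactly when $\eta w_{LP}>\varepsilon c_{LP}$. Such instances therefore call for a saving much larger than the bias, which is the regime we study.

**2.2. Correlated Sampling.** Linear programming duality lets us describe an example without listing its costs. Karger et al. [2004] use the same device for multiway cut.

**Lemma 2.1.** *Let $\eta=\eta(k,\varepsilon)$. For every finite $P\subset\Delta$ there is a random labeling $f:P\to L$ such that, for all $x,x'\in P$ and $a\in L$,*

$$\Pr[f(x)=a]\le(1+\varepsilon)x_a,\qquad \Pr[f(x)\ne f(x')]\le(2-\eta)\|x-x'\|. \tag{2}$$

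*Proof.* The possible vectors of left-hand sides form a polytope. If it misses the set of vectors bounded above by the right-hand sides, a linear functional with nonnegative coefficients strictly separates the two sets. Use these coefficients as assignment costs and edge weights. Every labeling then costs more than $(1+\varepsilon)c_{LP}+(2-\eta)w_{LP}$, a contradiction. □

For any vector $x$ indexed by labels, write $x(S)=\sum_{a\in S}x_a$. Applying (2) to $S$ and to its complement gives

$$x(S)-\varepsilon\le\Pr[f(x)\in S]\le(1+\varepsilon)x(S). \tag{3}$$

We write $e_a$ for the unit vector of label $a$.

## 3. The Rounding Algorithm

Like Kleinberg and Tardos, we round in independent phases. A *rule* is a finite measure space of outcomes $\omega$, together with maps $F_\omega:\Delta\to L\cup\{\bot\}$. A phase draws $\omega$ from the normalized measure and gives each unassigned object $p$ the label $F_\omega(x_p)$, unless this is $\bot$.

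The *mass* $m_a(x)$ is the measure of $\{F_\omega(x)=a\}$. The *disagreement* $\Phi(x,x')$ is the measure of $\{F_\omega(x)\ne F_\omega(x')\}$. Both quantities add when we take a disjoint union of rules.

**Lemma 3.1.** *Suppose that $m_a(x)\le x_a$ and $\sum_am_a(x)\ge1-\kappa>0$ for all $x$ and $a$. Then repeated phases give a labeling with*

$$\Pr[f(p)=a]\le\frac{x_{pa}}{1-\kappa},\qquad \Pr[f(p)\ne f(p')]\le\frac{\Phi(x_p,x_{p'})}{1-\kappa}.$$

*Proof.* The first probability equals $m_a(x_p)/\sum_bm_b(x_p)$. For the second, consider the first phase that assigns $p$ or $p'$. Its outcome is conditioned on a set of measure at least $1-\kappa$, and the objects get the same label unless that outcome is a disagreement. □

Fix an integer $r\ge1$ and a number $0<g\le1/e$. Choose $\lambda\ge1$ with $\lambda e^{-\lambda}=g$. Define weights $q_j=g/(4(4k)^j)$ for $0\le j\le r$, and decreasing scales

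$$\tau_0=\infty,\qquad \tau_1=\frac{e^{-\lambda}}k,\qquad \tau_{j+1}=2^{j+2}q_j\tau_j=\frac{g\,\tau_j}{(2k)^j}\quad(1\le j<r).$$

For $0\le j<r$, the *fallback* $z_j(x)$ is defined by drawing $i\in L$ and $\beta\in[0,\tau_{j+1}]$ uniformly, independently of all other choices. It equals $i$ if $\beta<x_i$, and $\bot$ otherwise. Thus $\Pr[z_j(x)=a]=\pi_j(x_a)$, where

$$\pi_j(s)=\frac1k\min(1,s/\tau_{j+1}).$$

We use the disjoint union of the following rules.

(i) *Rule 0* has total measure $1/4$. Draw independent exponential variables $E_a$ of mean 1. If $\min_aE_a/x_a\le\lambda$, output the minimizing label. Otherwise output $z_0(x)$.

(ii) *Rule $j$*, for $1\le j<r$, has two parts, each with density $q_j$. In the first, $(a,\alpha)$ ranges over $L\times[0,\tau_j]$. The output is $a$ if $\alpha<x_a$, and $z_j(x)$ otherwise. In the second, $\alpha$ ranges over $[0,k\tau_j]$. The output is $z_j(x)$ if $\alpha<\sum_i\min(x_i,\tau_j)$, and $\bot$ otherwise.

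(iii) In *rule $r$*, the pair $(a,\alpha)$ ranges over $L\times[0,1]$ with density 1. The output is $a$ if $\alpha<\psi_r(x_a)$, and $\bot$ otherwise. The function $\psi_r$ is defined below.

Rule 0 truncates the exponential clocks of Ge et al. [2011] and Buchbinder et al. [2013]. Its mass is $\psi_0(x_a)$, where

$$\psi_0(s)=\tfrac14\big[(1-e^{-\lambda})s+e^{-\lambda}\pi_0(s)\big]=\tfrac14\big[(1-e^{-\lambda})s+\min(s,\tau_1)\big].$$

For $1\le j<r$, the two parts of rule $j$ together consult the fallback on a set of measure exactly $q_jk\tau_j$. The mass of this rule is therefore $\psi_j(x_a)$, where

$$\psi_j(s)=q_j\min(s,\tau_j)+q_jk\tau_j\pi_j(s)=q_j\min(s,\tau_j)+2^{-j-2}\min(s,\tau_{j+1}).$$

The last rule supplies almost all of the remaining mass:

$$\psi_r(s)=s-q_r\min(s,\tau_r)-\sum_{j<r}\psi_j(s).$$

Its slope is at least $1-\frac12-\frac14-\sum_{j\ge1}q_j>0$, so $0\le\psi_r(s)\le s$. The union of the rules has mass

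$$m_a(x)=x_a-q_r\min(x_a,\tau_r). \tag{4}$$

We bound the disagreement infinitesimally, as in the cut density method of Karger et al. [2004]. Call $x$ *generic* if its coordinates are positive and none equals a scale $\tau_j$. The *rate* of a rule at $x$, for labels $a\ne b$, is $\limsup_{\delta\downarrow0}\Phi(x,x+\delta(e_a-e_b))/\delta$.

**Lemma 3.2.** *Let $x$ be generic and $s=\max(x_a,x_b)$. Rule $r$ has rate $\psi_r'(x_a)+\psi_r'(x_b)$. For $j<r$, rule $j$ has rate at most*

$$\psi_j'(x_a)+\psi_j'(x_b)+\begin{cases}-q_j\pi_j(s)&\text{if }s<\tau_j,\\ q_j&\text{if }s>\tau_j.\end{cases}$$

*Proof.* The claim for rule $r$ is immediate. Let $j<r$ and $x'=x+\delta(e_a-e_b)$. We pass from the output at $x$ to the output at $x'$ in two steps.

First replace $z_j(x)$ by $z_j(x')$, keeping all other tests at $x$. The fallback changes with probability $|\pi_j(x_a)-\pi_j(x'_a)|+|\pi_j(x_b)-\pi_j(x'_b)|$. We multiply this by the measure on which the fallback is consulted. The resulting rate is exactly the part of $\psi_j'(x_a)+\psi_j'(x_b)$ that comes from $\pi_j$.

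Now keep the fallback fixed and move the other tests to $x'$. Suppose $j\ge1$. For each $i\in\{a,b\}$ with $x_i<\tau_j$, the test in the first part changes on a set of measure $q_j\delta$. The output is unaffected when the fallback is $i$, so this contributes a rate of $q_j(1-\pi_j(x_i))$. The second part contributes at most $q_j$. It contributes nothing if $s<\tau_j$, because then $\sum_i\min(x_i,\tau_j)$ does not change. This proves the claim for $j\ge1$.

For $j=0$, compare the clocks at each of $x$ and $x'$ with the clocks at $\hat x=x+\delta e_a=x'+\delta e_b$. In passing from $x$ to $\hat x$, the only possible change is that $a$ becomes the winner. This has probability

$$(x_a+\delta)\frac{1-e^{-\lambda(1+\delta)}}{1+\delta}-x_a(1-e^{-\lambda})\le\delta(1-e^{-\lambda}),$$

since $(1-e^{-\lambda u})/u$ decreases in $u$. With probability $e^{-\lambda}(1-e^{-\lambda\delta})$, label $a$ replaces the fallback, and then the output is unaffected if the fallback is $a$. The contribution to the rate is thus at most $\frac14(1-e^{-\lambda})-q_0\pi_0(x_a)$. The same argument applies to $x'$ and $b$. □

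**Lemma 3.3.** *The union of the rules satisfies $\Phi(x,x')\le(2-2q_r)\|x-x'\|$ for all $x,x'\in\Delta$.*

*Proof.* Sum Lemma 3.2 over the rules. By (4), the derivative terms total at most 2. If $s<\tau_r$, they total $2-2q_r$, and no other term is positive.

Otherwise $\tau_{j+1}<s<\tau_j$ for some $0\le j<r$. Rule $j$ then subtracts $q_j/k=4q_{j+1}$. Earlier rules add nothing, and later rules add at most $\sum_{i>j}q_i\le2q_{j+1}$. So the rate is at most $2-2q_r$ at every generic point.

Join $x$ to $x'$ by finitely many segments in directions $e_a-e_b$, of total length $\|x-x'\|$, by moving mass from surplus coordinates to deficient ones. Shrink this path slightly toward an interior point of $\Delta$, chosen so that all segment endpoints become generic. The new path contains only finitely many nongeneric points.

The function $\Phi$ satisfies the triangle inequality. It is also continuous, since at any fixed point ties in the tests have measure zero. We may therefore integrate the rate bound along the new path. Letting the amount of shrinking tend to zero proves the lemma. □

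**Theorem 3.4.** *Let $k\ge2$, $r\ge1$ and $0<g\le1/e$. If*

$$\varepsilon\ge\frac{g^{r+1}k^{-r(r+1)/2}}{\ln(1/g)},$$

*then the algorithm has expected assignment cost at most $(1+\varepsilon)c_{LP}$ and expected separation cost at most $(2-q_r)w_{LP}$. Hence $\eta(k,\varepsilon)\ge4^{-r-1}gk^{-r}$.*

*Proof.* By (4), Lemma 3.1 applies with $\kappa=kq_r\tau_r$. Since $k\tau_r\le e^{-\lambda}$, we have $\kappa\le q_r/2$. The separation factor is therefore at most $(2-2q_r)/(1-q_r/2)\le2-q_r$. Moreover,

$$\kappa=q_r\cdot\frac g\lambda\prod_{j=1}^{r-1}\frac g{(2k)^j}\le\frac{g^{r+1}k^{-r(r+1)/2}}{4\lambda}\le\frac\varepsilon4,$$

because $\lambda\ge\ln(1/g)$. So the assignment factor is at most $1+2\kappa\le1+\varepsilon$. □

The rules have total measure at most $k+1$, so the expected number of phases is $O(k\log(2|P|))$. Each phase takes polynomial time, counting real random draws and arithmetic at unit cost.

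## 4. A Nearly Tight Example

**4.1. The Construction.** Let $r\ge1$, $k\ge44r$ and $n=\lfloor k/(44r)\rfloor$. Partition the labels into a single label $0$, *levels* $A_1,\dots,A_r$ of $3n$ labels each, and a remaining set $B$ of size $m$. Then $|L\setminus B|\le k/11$, so

$$m\ge10k/11\ge40,\qquad 5|L\setminus B|/m\le1/2. \tag{5}$$

Split each level into $n$ *triples*. Fix scales $\frac1{2k}=H_1\ge\dots\ge H_{r+1}=h$, all integer multiples of $h$. Put $\theta=\varepsilon/h$, and assume $\theta\le1$. We choose the scales in Theorem 4.6.

For a triple $T\subset A_j$, consider the triangle in $\mathbf R^T$ whose corners are the permutations of $(h,h+H_j,h+H_j)$. The *ring* of $T$ consists of the $3H_j/h$ boundary points whose coordinates are multiples of $h$.

Let $Y$ be the set of vectors $y\in\mathbf R^L$ such that each triple is at a point of its ring, $y_b=h$ for all $b\in B$, and $y(L)=1+h$. Coordinates other than $y_0$ are at most $1/k$, so $y_0\ge h$.

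The objects of the example are the points $y-he_a\in\Delta$, for $y\in Y$ and $a\in L$. Each $y$ gives a clique of $k$ objects at mutual distance $h$. Equal vectors are the same object, and this glues the cliques together.

Put $\eta=\eta(k,\varepsilon)\ge0$, and let $f$ be a random labeling of these objects satisfying (2).

**4.2. A Single Clique.** Let $M(y)$ be the most frequent label among $f(y-he_b)$, $b\in B$, with ties broken in a fixed order. We think of $M(y)$ as the label of $y$. Since $y$ has total mass $1+h$, the distribution of $M(y)$ must fall short of $y$ somewhere. We record the shortfall, and a corrected version of it, by

$$u_y(a)=\frac{y_a-\Pr[M(y)=a]}h,\qquad \gamma_y(a)=u_y(a)+\theta y_a+\frac{5u_y(B)}m,$$

where $\gamma_y(a)$ is defined for $a\notin B$. Note that $u_y(L)=1$. When $y$ is fixed, we omit it and write $f_a=f(y-he_a)$.

**Lemma 4.1.** *We have $u(B)\ge m\eta/2\ge0$. For every $a\notin B$, we have $\gamma(a)\ge0$ and*

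$$\Pr[f_a\ne M,\ M\ne a]\le2h\gamma(a).$$

*Proof.* Let $N$ count the $b\in B$ with $f_b\ne M$, and let $I$ indicate that $M\in B$. Almost surely $f_b\ne b$ for all $b\in B$, so $I\le N$. Also $\mathrm EI=h(m-u(B))$.

Let $Z$ count the unordered pairs $b,b'\in B$ with $f_b\ne f_{b'}$. We claim that

$$Z\ge(m-1)\big(I+(N-I)/4\big).$$

This is trivial for $N=0$. Otherwise the right side is at most $(m-1)(N+3)/4$. For $N\le2$, use $Z\ge N(m-N)$. For $N\ge3$, use $Z\ge mN/2$, which holds because no label occurs more than $m-N$ times.

By (2), $\mathrm EZ\le(2-\eta)h\binom m2$. Taking expectations in the claim gives

$$0\le\mathrm E[N-I]\le4h\big(u(B)-m\eta/2\big). \tag{6}$$

Now fix $a\notin B$. Let $X$ indicate that $f_a\ne M$ and $M\ne a$, and let $X'$ indicate that $f_a\ne M=a$. The number $K$ of $b\in B$ with $f_b\ne f_a$ satisfies

$$K\ge mX'+(m-2)X+I-(N-I).$$

Indeed, if $f_a=M$ then $K=N\ge I$. Otherwise $K\ge m-N$, and $X'=1$ implies $I=0$.

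By (2), we have $\mathrm EK\le2mh$ and

$$\mathrm EX'\ge\Pr[M=a]-\Pr[f_a=a]\ge h-hu(a)-\varepsilon y_a.$$

Substituting these bounds, the value of $\mathrm EI$, and (6), we get $(m-2)\mathrm EX\le mh\gamma(a)$. The remaining claims follow. □

For $1\le j\le r+1$, let $S_j=A_j\cup\dots\cup A_r\cup B$, and define the potential

$$\Gamma_j(y)=u_y(B)+\gamma_y(S_j\setminus B).$$

By Lemma 4.1, all of its terms are nonnegative and $\Gamma_{r+1}\ge m\eta/2$. We will show that on average the potential decreases quickly with $j$.

For $a$ in a triple $T$, we call the pair $(y,y-he_a)$ a *link of type $a$*. The link is a *change* if $M\ne f_a$. A change is *regular* if $M=a$ and $f_a\notin T$, and *irregular* otherwise.

**Lemma 4.2.** *For every $y\in Y$ and $1\le j\le r+1$:*

(i) *A link at $y$ of type $a\in T$ is an irregular change with probability at most $4h\gamma(T)$.*

(ii) *$\Gamma_j\le4$ and $\Pr[M\in S_j]\le2kH_j$.*

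(iii) *If $a\notin S_j$, then $\Pr[f_a\in S_j,\ M\notin S_j]\ge h(\Gamma_j/2-2\theta)$.*

*Proof.* For (i), put $S=T\setminus\{a\}$. An irregular change implies either the event in Lemma 4.1 or the event $\{f_a\in S,\ M\notin S\}$. By (3) and Lemma 4.1, the latter has probability

$$\Pr[f_a\in S]-\Pr[M\in S]+\Pr[M\in S,\ f_a\notin S]\le h\gamma(S)+2h\gamma(a).$$

The two probabilities sum to at most $4h\gamma(T)$.

For any $S\supseteq B$, write $\Gamma(S)=u(B)+\gamma(S\setminus B)$. By (5) and $y(L\setminus B)\le1$, we have $\Gamma(S)\le u(S)+\theta+u(B)/2$. Since $0\le u(B)\le\Gamma(S)$, this yields

$$0\le\Gamma(S)\le2u(S)+2\theta. \tag{7}$$

Hence $\Gamma_j\le\Gamma(L)\le4$. Also $u(S_j)\ge-\theta$, so

$$\Pr[M\in S_j]\le y(S_j)+\varepsilon\le2(k-1)H_j+h\le2kH_j.$$

Finally, by (3), the probability in (iii) is at least $\Pr[f_a\in S_j]-\Pr[M\in S_j]\ge h(u(S_j)-\theta)$. Now apply (7). □

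**4.3. Tours and Cubes.** Fix $y\in Y$ and a triple $T$, and move $T$ once around its ring while the other coordinates stay fixed. Consecutive points $y'$ and $y''=y'-he_b+he_a$ share the object $y'-he_b=y''-he_a$. Inserting these objects gives a cycle of links, which we call the *$T$-tour* through $y$. Its points in $Y$ are labeled by $M$, and its objects by $f$.

**Lemma 4.3.** *Let $D$ be the number of irregular changes on a $T$-tour.*

(i) *If $D\ge1$, the tour has at most $9D$ changes.*

(ii) *If $D=0$ and the labels are not all equal, the tour has exactly two changes and two labels. One label belongs to $T$ and covers a whole side of the triangle. The other lies outside $T$ and covers the opposite corner.*

*Proof.* Orient the tour. On a side where $y_a$ increases and $y_b$ decreases, a regular change either enters $a$ from outside $T$, or leaves $b$ for a label outside $T$. Between two entries into $a$ on this side there is an exit from $a$, which is irregular. Likewise, between two exits from $b$ there is an irregular entry into $b$. Summing over the three sides, there are at most $6+2D$ regular changes. This proves (i).

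In (ii), some $a\in T$ occurs on the tour. It can be entered only on the side where $y_a$ increases, and left only on the side where $y_a$ decreases. It therefore occupies a single arc, which contains the side where $y_a$ is largest and misses the opposite corner. Any two sides meet, so no other label of $T$ occurs. Every change involves a label of $T$, so the ends of this arc are the only changes. □

It remains to control the tours in case (ii). The edge-isoperimetric inequality [Harper 1964] bounds the boundary of a subset of the cube from below by its entropy term $p\log_2(1/p)$, where $p$ is its density. We need a bound in the opposite direction, for colorings in which flipping coordinate $i$ usually affects only color $i$.

Write $v^i$ for $v\in\{0,1\}^n$ with coordinate $i$ flipped. Given a coloring $\phi:\{0,1\}^n\to\{1,\dots,n\}\cup\{*,\circ\}$, call $(v,i)$ *bad* if $\phi(v)\ne\phi(v^i)$ and neither color is $i$.

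**Lemma 4.4.** *Let $v$ be uniform and $p=\Pr[\phi(v)=*]$. Then, with $0\log_2(1/0)=0$,*

$$\sum_i\Pr[\phi(v)=*,\ \phi(v^i)=i]\le p\log_2(1/p)+\sum_i\Pr[(v,i)\text{ is bad}].$$

*Proof.* From each vertex $z$ of color $l\in\{1,\dots,n\}$, draw an arrow to $z^l$. The *basin* of a vertex $v$ of color $*$ consists of $v$ and all vertices from which the arrows lead to $v$. Different basins are disjoint.

Suppose that $\phi(v)=*$, that $\phi(v^i)=i$, and that no pair $(z,i)$ with $z$ in the basin of $v$ is bad. We show that $z^i$ is in the basin whenever $z$ is, by induction on the number of arrows from $z$ to $v$. For $z=v$, this holds because $v^i$ points to $v$. Otherwise let $l$ be the color of $z$.

- If $l=i$, then $z$ points to $z^i$.
- If $\phi(z^i)=i$, then $z^i$ points to $z$.
- In the remaining case $\phi(z^i)=l$, since $(z,i)$ is not bad. Then $z^i$ points to $(z^l)^i$, which is in the basin by induction.

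A basin $\mathcal B$ can be closed under flipping at most $\log_2|\mathcal B|$ coordinates. Each other $i$ with $\phi(v^i)=i$ can be charged to a bad pair $(z,i)$ with $z\in\mathcal B$, and no pair is charged twice. There are $p2^n$ basins, of total size at most $2^n$. Concavity gives $\sum_{\mathcal B}\log_2|\mathcal B|\le p2^n\log_2(1/p)$. Dividing by $2^n$ completes the proof. □

We now define two distributions on the positions of the triples $T_1,\dots,T_n$ of level $j$. Under $\nu_j$ the triples are independent. Each is placed at a uniform corner with probability $1/2$, and at a uniform point of its ring otherwise. Let $\nu_{j,i}$ be the same distribution, except that $T_i$ is always uniform on its ring. Thus $\nu_{j,i}\le2\nu_j$. The second distribution is $\mu_j=\frac1n\sum_i\nu_{j,i}$. Put $\Lambda=\log_2(1/h)$.

**Lemma 4.5.** *Let $1\le j\le r$, and fix the positions of all triples outside level $j$. Then*

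$$\mathrm E_{\mu_j}\Gamma_{j+1}\le\frac{528}n\,\mathrm E_{\nu_j}\Gamma_j+\frac{16k\Lambda}n\cdot\frac{H_{j+1}}{H_j}+4\theta.$$

*Proof.* Draw $y$ from $\nu_j$, independently of $f$, and write $S=S_{j+1}$. On the $T_i$-tour through $y$, let $D_i$ count the irregular changes. Let $J_i$ count the links whose object is labeled in $S$ and whose point of $Y$ is not. The tour has $3H_j/h$ points of $Y$, each in two links. So Lemma 4.2 gives

$$\mathrm EJ_i\ge3H_j\big(\mathrm E_{\nu_{j,i}}\Gamma_{j+1}-4\theta\big), \tag{8}$$

$$\sum_i\mathrm ED_i\le24H_j\sum_i\mathrm E_{\nu_{j,i}}\gamma(T_i)\le48H_j\,\mathrm E_{\nu_j}\Gamma_j. \tag{9}$$

Let $\mathcal A_i$ be the event that the tour is as in Lemma 4.3(ii), with its second label in $S$. That lemma gives

$$\mathrm EJ_i\le9\,\mathrm ED_i+2\Pr[\mathcal A_i]. \tag{10}$$

Draw a second independent point $y'$ from $\nu_j$. For $v\in\{0,1\}^n$, let $y(v)$ take the position of $T_i$ from $y$ if $v_i=0$, and from $y'$ otherwise. Color $v$ with $i$ if $M(y(v))\in T_i$, with $*$ if $M(y(v))\in S$, and with $\circ$ otherwise.

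The points $y(v)$ and $y(v^i)$ lie on one $T_i$-tour, which is distributed as the tour through $y$. Given $f$ and the tour, their positions on it are independent. Each position is a specified corner with probability at least $1/6$, and lies on a specified side with probability at least $1/2$. By Lemma 4.3(ii),

$$\Pr[\phi(v)=*,\ \phi(v^i)=i]\ge\Pr[\mathcal A_i]/12,\qquad \Pr[(v,i)\text{ is bad}]\le\Pr[D_i\ge1].$$

By Lemma 4.2(ii), the expected density of the color $*$ is at most $2kH_{j+1}$, a number between $eh$ and 1. The function $p\log_2(e/p)$ is concave and increasing on $[0,1]$. Averaging Lemma 4.4 therefore gives

$$\sum_i\Pr[\mathcal A_i]\le12\Big(2kH_{j+1}\Lambda+\sum_i\mathrm ED_i\Big).$$

With (10), this yields $\sum_i\mathrm EJ_i\le33\sum_i\mathrm ED_i+48kH_{j+1}\Lambda$. Substitute (8) and (9), and divide by $3nH_j$. □

**4.4. Choosing the Scales.** We can now prove the counterpart of Theorem 3.4.

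**Theorem 4.6.** *Let $r\ge1$, $k\ge44r$ and $1/k\le g\le1$. If*

$$\varepsilon\le\frac{g^{r+1}k^{-r(r+1)/2}}{(4\log_2k)^r},$$

*then $\eta(k,\varepsilon)\le12\,(10^5r^3)^r\,gk^{-r}$.*

*Proof.* Put $\ell=\log_2k$ and $H_{j+1}=H_j/\lceil\ell k^{j-1}/g\rceil$. Then

$$1/h\le k\,(4\ell/g)^r\,k^{r(r-1)/2}.$$

Hence $\theta\le gk^{1-r}\le1$, as the construction requires. Since $4\ell\le k$ and $1/g\le k$, we also have $\Lambda\le3r^2\ell$.

Average $\Gamma_j$ over the first $j-1$ levels according to $\mu_1\times\dots\times\mu_{j-1}$. Let $G_j$ be the maximum of this average over the positions of the other levels. Average Lemma 4.5 in the same way and use $k/n\le88r$. With $C=50000r^3$, we obtain

$$G_{j+1}\le\frac Ck\,G_j+C\,gk^{1-j}.$$

Since $G_1\le4\le4gk$, induction gives $G_j\le4(2C)^{j-1}gk^{2-j}$. Finally, Lemma 4.1 and (5) give $\eta\le2G_{r+1}/m\le3G_{r+1}/k$. □

**Theorem 4.7.** *Fix $t>1$, and define $r$ and $\sigma(t)$ by (1). There are constants $c_t,C_t>0$ such that, for all sufficiently large $k$,*

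$$c_t\,k^{-\sigma(t)}(\log k)^{1/(r+1)}\le\eta(k,k^{-t})\le C_t\,k^{-\sigma(t)}(\log k)^{r/(r+1)}.$$

*In particular, if $1<t\le3$ and $\varepsilon=k^{-t}$, then $\eta(k,\varepsilon)=\Theta(\sqrt{\varepsilon\log k/k})$.*

*Proof.* Write $t=r(r+1)/2+(r+1)v$ with $0<v\le1$, so that $\sigma(t)=r+v$.

For the lower bound, apply Theorem 3.4 with $g=k^{-v}(\frac v2\ln k)^{1/(r+1)}$. For large $k$ we have $g\le1/e$ and $\ln(1/g)\ge\frac v2\ln k$, so its hypotheses hold.

For the upper bound, apply Theorem 4.6 with $g=k^{-v}(4\log_2k)^{r/(r+1)}$. This lies in $[1/k,1]$ for large $k$. □

**Corollary 4.8.** *If $k\to\infty$ and $t\to\infty$ with $t=k^{o(1)}$, then $\eta(k,k^{-t})=k^{-(1+o(1))\sqrt{2t}}$.*

*Proof.* Apply Theorem 3.4 with $g=1/e$ and $r=\lceil\sqrt{2t}\rceil$. Apply Theorem 4.6 with $g=1$ and $r=\lfloor\sqrt{2t}\rfloor-2$. Its hypotheses hold for large $k$, because $r(r+1)/2+r\le t$ and $4\log_2k\le k$. In both cases, the factors other than $k^{-r}$ are $k^{\pm o(r)}$. □

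## 5. Hardness of Approximation

Say that a labeling $f$ has *saving $\eta$ at bias $\varepsilon$* if

$$Q(f)\le\min_{f^*}\big[(1+\varepsilon)c(f^*)+(2-\eta)w(f^*)\big].$$

The savings of Theorem 3.4 are achieved in this sense, in expectation, by minimizing $(1+\varepsilon)c_{LP}+(2-\eta)w_{LP}$ and then rounding. We now show that abandoning the linear program does not help. The reduction follows Manokaran et al. [2008] and Ene et al. [2013], with the decoding of Khot et al. [2007]. We include it because we must track the two costs separately.

A *unique game* is a distribution on the edges $(u,v)$ of a bipartite graph, with a permutation $\pi_{uv}$ of $\{1,\dots,R\}$ for each edge. An assignment $\rho$ of values to vertices satisfies $(u,v)$ if $\pi_{uv}(\rho(v))=\rho(u)$. The *value* of the game is the largest probability of satisfying an edge. The Unique Games Conjecture [Khot 2002] states that for every $\zeta\in(0,1/2)$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. A proof has been announced [OpenAI 2026]. We keep the statement as a hypothesis, and use it only in this section.

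We also need one analytic result. Let $\Omega$ be a finite probability space with positive atoms. For $z\in\Omega^R$, obtain $\tilde z$ by resampling each coordinate independently with probability $\xi$. For $F:\Omega^R\to[0,1]$, the *degree-$d$ influence* of coordinate $i$ is the total squared norm of the Efron–Stein components of $F$ on sets of size at most $d$ that contain $i$. These influences are convex in $F$, are each at most 1, and sum to at most $d$.

The Majority Is Stablest theorem for product spaces [Mossel et al. 2010, Theorem 4.4], together with the $\Theta(\sqrt\xi)$ noise sensitivity of a Gaussian half-line, gives the following statement.

> For each $\Omega$ and closed interval $\mathcal I\subset(0,1)$, there is a $c_0>0$ such that for every sufficiently small $\xi>0$ there are $d$ and $\tau>0$, independent of $R$, with this property: if $F:\Omega^R\to[0,1]$ has mean in $\mathcal I$ and all its degree-$d$ influences are at most $\tau$, then $\mathrm E[F(z)(1-F(\tilde z))]\ge c_0\sqrt\xi$.

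**Theorem 5.1.** *Assume the Unique Games Conjecture. Fix $k$, $\varepsilon\ge0$ and $\eta$ with $\eta(k,\varepsilon)<\eta\le1$. Then it is NP-hard to find a labeling with saving $\eta$ at bias $\varepsilon$ in instances with $k$ labels.*

*Proof.* By the definition of $\eta(k,\varepsilon)$, some instance has optimum $\mathcal O$ and a fractional labeling $x$ such that

$$V:=(1+\varepsilon)c_{LP}+(2-\eta)w_{LP}<\mathcal O.$$

By continuity we may take all the data to be rational. Fix $0<\kappa<1/2$ with $V+\kappa<(1-2\kappa)^2\mathcal O$. We will choose a small $\xi$ with $\xi^{1/4}$ rational, and then a much smaller $\zeta$.

Given a unique game, create an object $(v,p,z)$ for each right vertex $v$, each $p\in P$, and each $z\in\operatorname{supp}(x_p)^R$. Write $z^{uv}$ for the string whose $i$th entry is $z_{\pi_{uv}(i)}$. Draw an edge $(u,v)$, and draw a second edge $(u,v')$ independently given $u$. The cost of a labeling $f$ is the sum of three terms:

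(i) The assignment cost is $\sum_p\mathrm E\,c(p,f(v,p,z))$, where $z\sim x_p^{\otimes R}$.

(ii) The first separation term is $\sum_{e=(p,p')}w_e\Pr[f(v,p,z)\ne f(v,p',z')]$. Here the pairs $(z_i,z'_i)$ are drawn independently from a rational coupling of $x_p$ and $x_{p'}$ that disagrees with probability $\|x_p-x_{p'}\|$.

(iii) The second separation term is $\xi^{-3/4}\sum_p\Pr[f(v,p,z^{uv})\ne f(v',p,\tilde z^{uv'})]$, where $z\sim x_p^{\otimes R}$.

This is a uniform labeling instance of polynomial size with the same $k$ labels.

Suppose that $\rho$ satisfies an edge with probability at least $1-\zeta$. The labeling $f^*(v,p,z)=z_{\rho(v)}$ has $c(f^*)=c_{LP}$ and

$$w(f^*)\le w_{LP}+|P|\,\xi^{-3/4}(\xi+2\zeta)\le w_{LP}+\kappa/2.$$

So any labeling with saving $\eta$ costs at most $V+\kappa$.

Suppose instead that the game has value at most $\zeta$. We show that every labeling $f$ costs at least $(1-2\kappa)^2\mathcal O$. We may assume that $Q(f)\le\mathcal O$. Define

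$$F_{u,p,a}(z)=\Pr[f(v,p,z^{uv})=a\mid u].$$

Take $c_0,d,\tau$ that serve all the spaces $(\operatorname{supp}(x_p),x_p)$, with $\mathcal I=[1/k,1-\kappa]$. Call $u$ *influential* if some $F_{u,p,a}$ has a degree-$d$ influence above $\tau$. Call $u$ *decided* if for every $p$ there is a label $a_p$ with $\mathrm EF_{u,p,a_p}\ge1-\kappa$.

Give each influential $u$ a coordinate witnessing this. For each $v$, list the coordinates that have degree-$d$ influence at least $\tau/2$ in the indicator of $f(v,p,\cdot)=a$, for some $p$ and $a$. There are at most $2dk|P|/\tau$ of them. Give $v$ a random coordinate from its list, or an arbitrary one if the list is empty.

By convexity, for an influential $u$, the coordinate that satisfies $(u,v)$ is on the list of $v$ with probability at least $\tau/2$. Hence

$$\Pr[u\text{ is influential}]\le4dk|P|\zeta/\tau^2\le\kappa.$$

If $u$ is neither influential nor decided, then some $F_{u,p,a}$ has mean in $\mathcal I$ and small influences. Conditioned on such a $u$, term (iii) is at least $c_0\xi^{-1/4}$. These vertices therefore have probability at most $\mathcal O\xi^{1/4}/c_0\le\kappa$.

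Thus $u$ is decided with probability at least $1-2\kappa$. Conditioned on a decided $u$, terms (i) and (ii) total at least $1-2\kappa$ times the cost of the labeling $p\mapsto a_p$, which is at least $\mathcal O$. So $Q(f)\ge(1-2\kappa)^2\mathcal O>V+\kappa$, and a labeling with saving $\eta$ distinguishes the two cases. □

## References

Angel, O., and Spinka, Y. 2019. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Bavarian, M., Ghazi, B., Haramaty, E., Kamath, P., Rivest, R. L., and Sudan, M. 2016. The optimality of correlated sampling. arXiv:1612.01041.

Buchbinder, N., Naor, J., and Schwartz, R. 2013. Simplex partitioning via exponential clocks and the multiway cut problem. In *Proc. ACM Symposium on Theory of Computing*.

Ene, A., Vondrák, J., and Wu, Y. 2013. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

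Fakcharoenphol, J., Rao, S., and Talwar, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci. 69*.

Ge, D., He, S., Ye, Y., and Zhang, J. 2011. Geometric rounding: A dependent randomized rounding scheme. *J. Comb. Optim. 22*.

Harper, L. H. 1964. Optimal assignments of numbers to vertices. *J. SIAM 12*.

Karger, D. R., Klein, P., Stein, C., Thorup, M., and Young, N. E. 2004. Rounding algorithms for a geometric embedding of minimum multiway cut. *Math. Oper. Res. 29*.

Karloff, H., Khot, S., Mehta, A., and Rabani, Y. 2006. On earthmover distance, metric labeling, and 0-extension. In *Proc. ACM Symposium on Theory of Computing*.

Khot, S. 2002. On the power of unique 2-prover 1-round games. In *Proc. ACM Symposium on Theory of Computing*.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput. 37*.

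Kleinberg, J., and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM 49*, 616–639.

Li, C. T., and Anantharam, V. 2019. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

Manokaran, R., Naor, J., Raghavendra, P., and Schwartz, R. 2008. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proc. ACM Symposium on Theory of Computing*.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Ann. Math. 171*.

OpenAI. 2026. The Unique Games Theorem. Preprint, github.com/openai/math.
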